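# Entanglement thresholds in random pure Gaussian states with equal thermal marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random pure Gaussian states with thermal one-mode marginals have been proposed as a model of Hawking radiation, in which a given pair of modes is typically unentangled. We ask how many modes must be collected before entanglement appears, and of what kind it then is. We answer this in the limit of many modes, assuming that all modes have the same fixed occupation number. Below an explicit fraction of the modes, a given subsystem is a mixture of coherent states. Above that fraction it is entangled. Over a further interval it nevertheless stays separable across all of its bipartitions at once, so the first entanglement to appear is multipartite and bound. For two given groups of modes we find the exact separability threshold and show that it coincides with the threshold for a positive partial transpose. Thus, unlike for random states of qubits, there is no bipartite bound entangled phase. The proofs treat the exactly constrained ensemble, by means of an equivalence of ensembles in operator norm.

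---

If black hole evaporation is unitary, the radiation is globally pure although each of its modes is thermal [1, 2]. Aurell, Hackl, Horodecki, Jonsson and Kieburg modelled this situation by drawing a pure Gaussian state at random among those with prescribed one-mode marginals [3]. They concluded that two given modes are very unlikely to be entangled.

The set of all $N$ modes is certainly entangled, so entanglement must set in somewhere between two modes and $N$. The method used for pairs cannot locate this point. For two modes, separability is equivalent to a positive partial transpose (PPT). This fails once each party has two modes [4]. With three parties, a Gaussian state can even be entangled while it is separable across every bipartition [5].

In this work we locate the onset of entanglement when the marginals are equal, that is, when $\hbar\omega/k_BT$ is the same for all modes. The two kinds of bound entanglement just mentioned behave in opposite ways. The multipartite kind is typical over a whole range of subsystem sizes, while the bipartite kind occupies no such range.

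**Relation to earlier work.** The closest results concern Haar random states of $N$ qubits. Two groups of $k$ qubits become entangled at $k\approx N/5$ [6], but remain PPT until $k\approx N/4$ [7]. In between they are typically bound entangled.

For random pure Gaussian states, most attention has gone to the entropy of a subsystem. It has been studied for random interferometers [8–10], for energy constrained ensembles [11], and for small subsystems of the present ensemble [12]. This entropy measures entanglement with the complement and does not decide whether the subsystem is entangled internally. Leppäjärvi, Nechita and Sengupta [13] considered the PPT property in a different ensemble of mixed Gaussian states, and estimated the probability of separability numerically. We know of no earlier sharp separability threshold for subsystems of random pure Gaussian states. We do not use the saddle point approximation of [3, 12].

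**Pure Gaussian states with equal marginals.** All states are centred, and the vacuum has covariance matrix $C=1$. In the basis of annihilation and creation operators, the commutator matrix $i\Omega$ becomes $Z=\mathrm{diag}(1_N,-1_N)$.

A pure Gaussian state is made from squeezed vacua with parameters $r_j$ by an interferometer $U$. It is labelled uniquely by the complex symmetric matrix $W=U\,\mathrm{diag}(\sinh r_j)\,U^T$, through
$$
C=\varphi\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad \varphi(s)=\big(s+\sqrt{1+s^2}\big)^2 .
$$
In these coordinates the measure induced by the symplectic Haar measure is the Lebesgue measure $dW$ [14]. Indeed, both equal the Haar measure in $U$ times $\prod_j\sinh 2r_j\prod_{i<j}|\sinh^2r_i-\sinh^2r_j|\,dr$.

The marginal of mode $i$ is determined by
$$
n_i=(WW^\dagger)_{ii},\qquad m_i=\big(W\sqrt{1+W^\dagger W}\big)_{ii}.
$$
For thermal marginals with occupation number $n>0$, the ensemble of [3] is therefore
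$$
d\mathbb P\;\propto\;\prod_{i=1}^N\delta(n_i-n)\,\delta^2(m_i)\,dW .\tag{1}
$$
The delta functions denote the coarea measure on the regular points of the constraint set. We show below that its mass is finite and positive for large $N$.

**Thresholds.** For $0\le\psi\le n$, let $\kappa\in[0,1)$ solve
$$
\psi+\kappa=n(1-\kappa)^2,\tag{2}
$$
and put $\Gamma(\psi)=\psi(\psi+\kappa)/(1+\psi)^2$. Define
$$
f_0=\max_\psi\Big[\sqrt{\psi(\psi+\kappa)}-\psi\Big],\qquad
R(a,b)=\max_\psi\ \Gamma(\psi)\,\frac{(\psi+1-a)(\psi+1-b)}{(\psi+a)(\psi+b)} .
$$
The function $R$ is continuous and strictly decreasing in each argument, so $R=1$ is a curve.

**Theorem 1.** *Fix $n>0$. Let $K$ be a set of modes, chosen independently of the state, with $|K|/N\to f$. Under (1), the reduced state $\rho_K$ has the following properties with probability tending to one as $N\to\infty$.*

*(i) If $f<f_0$, it is a mixture of coherent states, and hence fully separable.*

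*(ii) If $f>f_0$, it is not fully separable.*

*(iii) There is $f_1=f_1(n)>f_0$ such that, if $f<f_1$, it is separable across all bipartitions of $K$ simultaneously.*

*(iv) Let $K=A\cup B$ be a bipartition chosen independently of the state, with $|A|/N\to a>0$ and $|B|/N\to b>0$. If $R(a,b)>1$, then $\rho_K$ is separable across $A|B$. If $R(a,b)<1$, it is not PPT across $A|B$.*

For $f_0<f<f_1$ the state is thus entangled, but no pure entanglement can be distilled from it, however the modes are divided among parties. In (iv) the state passes directly from separable to distillable, because Gaussian states that are not PPT are distillable [15].

For two equal groups, the transition in (iv) occurs at the total fraction
$$
f_2=\max_\psi\ \frac{2\big[\sqrt{\psi(\psi+\kappa)}-\psi\big]}{1+\sqrt{\Gamma(\psi)}} .
$$
Some values are:

| $n$ | $\to0$ | $0.1$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
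| $f_0$ | $\sim n/4$ | $0.022$ | $0.115$ | $0.267$ | $\to1/2$ |
| $f_2$ | $\sim n/2$ | $0.042$ | $0.187$ | $0.348$ | $\to1/2$ |

**Releasing the constraints.** We compare (1) with the canonical ensemble
$$
d\mathbb P_{\rm can}\propto e^{-\beta\,\mathrm{Tr}\,WW^\dagger}dW,\qquad \beta=\frac{N+1}{2n},
$$
which has the required marginals on average. Such comparisons are familiar for matrices with prescribed row sums [16]. Here we need a strong form, since one outlying eigenvalue can make a state entangled. An outlier has probability $e^{-O(N)}$, so the comparison must remove $3N$ constraints while losing only a factor $e^{o(N)}$.

**Theorem 2.** *Fix $n>0$ and $\epsilon>0$. Let $\mathcal S_N$ be Borel sets with $\mathbb P_{\rm can}(\mathcal S_N)\ge1/2$. Under (1), the probability that $W$ is at operator norm distance more than $\epsilon$ from $\mathcal S_N$ is exponentially small in $N$.*

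In particular, the numbers $\sinh^2r_j$ in the constrained ensemble follow the Marchenko–Pastur law on $[0,4n]$, without outliers.

**Why partial transposition suffices.** By a *reflection* we mean a matrix $\cos\alpha\,\sigma_z+\sin\alpha\,\sigma_x$. For reflections $s_A,s_B$ whose Bloch vectors enclose the angle $\theta\in[0,\pi]$, put
$$
H_\theta=C_K\otimes1_2+Z_A\otimes s_A+Z_B\otimes s_B ,\tag{3}
$$
where subscripts on $C$ and $Z$ denote restriction to a set of modes. Up to unitary equivalence, $H_\theta$ depends on the reflections only through $\theta$. The inequality $H_0\ge0$ is the uncertainty relation, and $H_\pi\ge0$ is the PPT condition. Positivity at all angles implies separability.

At large $N$, the problem at an intermediate angle turns into the PPT problem for a *less balanced* cut of the same subsystem. The change of variables is the formula for relativistic aberration. Less balanced cuts are more easily PPT, so the angle $\pi$ decides.

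**Discussion.** For equal marginals, the absence of entanglement between pairs extends to a positive fraction of all modes. Below that fraction, the collected radiation has a positive Glauber–Sudarshan distribution and is a classical random field. Just above it, no test of entanglement between two parts of the collection can succeed, although the collection is entangled.

Theorem 1 also holds for Gaussian boson sampling states, with all modes squeezed by the same fixed $r>0$ and a Haar random interferometer. One puts $n=\sinh^2r$ and replaces (2) by $\psi+\kappa=n(1-\kappa)$, which gives $f_0=(1-\operatorname{sech}r)/2$; see Sec. IV D.

We have not determined the largest possible $f_1$, nor the behaviour exactly at the thresholds. We have also not treated unequal marginals, which the full Hawking spectrum would require.

---

# Supplementary Material

## I. Overview and conventions

Section II collects the separability criteria. Section III solves the large $N$ limit of the canonical ensemble. Section IV deduces Theorem 1 from Theorem 2, and Sec. V proves Theorem 2.

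We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors. The letter $c$ denotes positive constants that depend only on $n$ and may change from line to line. "Typically" means with probability tending to one. For an operator, $T>0$ means positive and invertible.

## II. Separability of Gaussian states

A Gaussian state is separable with respect to a partition if and only if $C\ge\bigoplus_l\gamma_l$ for some covariance matrices $\gamma_l$ of the parts [4, 5, 17]. It is a mixture of coherent states if $C\ge1$.

The next lemma combines the witness duality of [17] with Jordan's lemma. It is in the spirit of the matricial relaxation of [18].

**Lemma 1.** *If $H_\theta\ge0$ for all $\theta\in[0,\pi]$, then $\rho_K$ is separable across $A|B$.*

*Proof.* Work in real quadratures. The real symmetric matrices dominating some $\gamma_A\oplus\gamma_B$ form a closed convex set. If $C_K$ lies outside it, there is a real $M\ge0$ with
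$$
\mathrm{Tr}\,MC_K<\inf_{\gamma_A}\mathrm{Tr}\,M_A\gamma_A+\inf_{\gamma_B}\mathrm{Tr}\,M_B\gamma_B .
$$
After adding a small multiple of the identity, we may assume $M=VV^T>0$.

Choose $\gamma_A$ to be the vacuum in the Williamson basis of $M_A$. This bounds the first infimum by the sum of the moduli of the eigenvalues of $i\Omega_AM_A$, which is $\mathrm{Tr}\,|V^Ti\Omega_AV|$. The same holds for $B$.

For $l=A,B$, define Hermitian unitaries by $s_l^T=-\mathrm{sgn}(V^Ti\Omega_lV)$, with $\mathrm{sgn}\,0=1$. Then $C_K\otimes1+\sum_li\Omega_l\otimes s_l$ has negative expectation in the vectorisation of $V$.

By Jordan's lemma, $(s_A,s_B)$ splits into common blocks of size at most two. An irreducible block of size two is equivalent to a pair of reflections. A block of size one is a summand of $(\sigma_z,\pm\sigma_z)$. Hence some $H_\theta$ is not positive semidefinite. ∎

## III. The free limit

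### A. Strong convergence

Under $\mathbb P_{\rm can}$, the real and imaginary parts of $W$ are independent GOE matrices. By [19], $W$ and the coordinate projections onto $A$ and $B$ converge strongly: normalised traces and operator norms of all polynomials in them and their adjoints converge.

The limits live in an algebra with a faithful trace $\tau$. They are a circular element $w$ with $\tau(ww^*)=n$, and projections $p_A,p_B$ free from $w$. Put $p=p_A+p_B$ and $x=ww^*$, and let $\mathbf c$ be the limit of $C$.

Strong convergence extends to matrix coefficients and continuous functions. Thus the empirical spectra and extreme eigenvalues of $C_K$ and $H_\theta$ converge to those of their limits, taken on the range of $p$.

Tensor with $d\times d$ matrices, where $d=1$ or $2$. Let $\mathcal B=M_d\oplus M_d$ be the constant block diagonal matrices, and let $\mathsf E$ be the trace preserving conditional expectation onto $\mathcal B$. Let $\mathcal A_1$ be the von Neumann algebra generated by $\mathbf c$ and $\mathcal B$, and $\mathcal A_2$ the one generated by $p_A,p_B$ and $\mathcal B$.

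These two algebras are free over $\mathcal B$. Indeed, matrices over free algebras are free over $M_{2d}$, and $\tau$ annihilates the off-diagonal blocks of elements of either algebra.

### B. A certificate of positivity

The following inequality is of the type used by Lehner to compute spectra of free operators [20]. Operators act by left multiplication on the $L^2$ space of the algebra generated by $\mathcal A_1$ and $\mathcal A_2$.

**Lemma 2.** *Let $Y=pYp\in\mathcal A_2$ and $\eta,\omega\in\mathcal B$ be self-adjoint, with $G=(\eta+\omega)^{-1}>0$. Suppose that $\mathbf c+\eta>0$, that $Y+\omega>0$ on the range of $p$, and that*
$$
\mathsf E\big[(\mathbf c+\eta)^{-1}\big]\le G,\qquad \mathsf E\big[p(Y+\omega)^{-1}p\big]\le G .
$$
*Then $\langle\xi,(\mathbf c+Y)\xi\rangle\ge\langle\mathsf E\xi,G^{-1}\mathsf E\xi\rangle$ whenever $\xi=p\xi$.*

*Proof.* Let $\Pi_j$ project onto the closed span of $\mathcal B$ and of the alternating centred words whose first letter is not from $\mathcal A_j$. These projections commute with $\mathcal B$. By freeness, $\Pi_1+\Pi_2=1+\mathsf E$, and $\Pi_jT\Pi_j=\mathsf E(T)\Pi_j$ for $T\in\mathcal A_j$.

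Let $T_1=\mathbf c+\eta$ and $T_2=p(Y+\omega)p$, inverting $T_2$ on the range of $p$. With $\chi=G^{-1}\Pi_j\xi$,
$$
\langle\xi,T_j\xi\rangle\ge2\,\mathrm{Re}\langle\chi,\xi\rangle-\langle\chi,T_j^{-1}\chi\rangle\ge\langle\xi,G^{-1}\Pi_j\xi\rangle .
$$
Add the two inequalities and cancel $\eta+\omega=G^{-1}$. ∎

### C. Explicit solution

Take $d=1$ and $\eta=\mathrm{diag}(\eta_1,\eta_2)$ with $\eta_i>1$. Define $G_i$ and $\omega_i$ by
$$
\mathsf E\big[(\mathbf c+\eta)^{-1}\big]=\mathrm{diag}(G_1,G_2),\qquad G_i=\frac1{\eta_i+\omega_i}.
$$
Write $\tilde s=(s-1)/(s+1)$ for real $s$, and put
$$
t=\tilde\eta_1\tilde\eta_2,\qquad \psi=\tau\Big(\frac{tx}{1+(1-t)x}\Big),\qquad\kappa=\frac{1-t}{t}\,\psi .
$$
As $t$ runs through $(0,1)$, $\psi$ increases through $(0,n)$. The Marchenko–Pastur equation for $x$ reads $\kappa=n(1-t)(1-\kappa)^2$. This gives (2), with $t=\psi/(\psi+\kappa)$.

Inverting the $2\times2$ block matrix gives $G_i=\frac12(1-\tilde\eta_i)(1+\psi-\psi/\tilde\eta_i)$. It follows that $\omega_i>1$ and
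$$
\tilde\eta_i\tilde\omega_i=\frac{\psi}{1+\psi},\qquad\tilde\omega_1\tilde\omega_2=\Gamma(\psi),\qquad(\omega_i^2-1)G_i=\omega_i-1-2\psi .\tag{4}
$$
For $a',b'\ge0$ with $a'+b'\le1$, the last identity yields
$$
\frac{a'}{\omega_i+1}+\frac{b'}{\omega_i-1}\le G_i\quad\Longleftrightarrow\quad\tilde\omega_i\ge\frac{\psi+b'}{\psi+1-a'},\tag{5}
$$
and likewise with strict inequalities.

### D. A necessary condition

**Lemma 3.** *Let $d=1$ and $Y=\mathrm{diag}(D_1,D_2)\in\mathcal A_2$. Suppose $D_i$ vanishes off $p$, equals $-1$ on a subprojection of $p$ of trace $b_i>0$, and equals $+1$ on the rest of $p$, of trace $a_i$. If $p(\mathbf c+Y)p\ge0$, then for some $\psi\in(0,n)$,*
$$
\Gamma(\psi)\ge\prod_{i=1}^2\frac{\psi+b_i}{\psi+1-a_i}.
$$

*Proof.* For small $\epsilon>0$ put $Y_\epsilon=Y+\epsilon p+M(1-p)$, with the number $M$ so large that $\mathbf c+Y_\epsilon>0$.

We use the subordination theorem [21]. For $\mathrm{Im}\,z>0$ it provides $\eta,\omega\in\mathcal B$ such that the conditional expectations of $(\mathbf c+Y_\epsilon-z)^{-1}$ onto $\mathcal A_1$, $\mathcal A_2$ and $\mathcal B$ are
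$$
(\mathbf c+\eta)^{-1},\qquad(Y_\epsilon+\omega)^{-1},\qquad(\eta+\omega+z)^{-1}.
$$
As $z\to0$, all three converge to positive invertible operators. We obtain real $\eta_i,\omega_i$ with $\mathbf c+\eta>0$, $\omega_i>1-\epsilon$, and
$$
G_i=\frac1{\eta_i+\omega_i}\ge\frac{a_i}{\omega_i+\epsilon+1}+\frac{b_i}{\omega_i+\epsilon-1},\tag{6}
$$
where the $G_i$ are again the entries of $\mathsf E[(\mathbf c+\eta)^{-1}]$.

It remains to let $\epsilon\to0$. With $y=1+2x$, we have $G_1=\tau\big[(\eta_1+\frac{1+y\eta_2}{y+\eta_2})^{-1}\big]$. Jensen's inequality gives
$$
\omega_1\le\tau\Big(\frac{1+y\eta_2}{y+\eta_2}\Big)\le1+2n .
$$
The middle expression increases strictly with $\eta_2$ and equals $1$ at $\eta_2=1$. The same holds with the indices exchanged. Hence $\liminf\eta_i\ge1$ and the $\omega_i$ are bounded. By (6), the $\eta_i$ are bounded too.

Take a limit point. There $\eta_i,\omega_i\ge1$, so $G_i\le1/2$, and (6) forces $\omega_i\ge1+2b_i$. The Jensen bound then forces $\eta_i>1$. Now apply (5) for $i=1,2$, multiply, and use (4). ∎

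## IV. Proof of Theorem 1

We prove each statement under $\mathbb P_{\rm can}$ *with a margin*: for some fixed $\epsilon>0$, it typically holds for every state whose covariance matrix is within $\epsilon$ of $C$ in operator norm. Typically $\|W\|\le3\sqrt n$, and $W\mapsto C$ is Lipschitz on bounded sets, uniformly in $N$. Theorem 2 therefore transfers each statement to (1).

Properties (i) and (iii) pass to subsets of $K$, so we may enlarge $K$ when proving them.

### A. Full separability

Let $\psi$ attain the maximum defining $f_0$, and take $\tilde\eta_1=\tilde\eta_2=\sqrt t$. Then $\tilde\omega=\sqrt\Gamma=(\psi+f_0)/(\psi+1)$. By (5), $G=f_0/(\omega-1)$. For $f>0$, Lemma 2 with $Y=(f/G-\omega)p$ gives
$$
p\,\mathbf c\,p\ge\Big(1+\frac{f_0-f}{G}\Big)p .\tag{7}
$$
This proves (i) with a margin.

At $f=f_0$, apply Lemma 2 to the spectral projection $\xi$ of $p\mathbf cp$ at the point $1$. It gives $\mathsf E\xi=0$, so $\xi=0$. Thus the limiting spectral law has no atom at $1$, a fact needed in Sec. IV C.

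Now let $f>f_0$. By Lemma 3 with $Y=-p$, the operator $p\mathbf cp$ has spectrum below $1$ on the range of $p$. Choose a bounded continuous $h\ge0$, vanishing above some $1-\epsilon$, such that $\mathrm{Tr}\,h(C_K)/N$ has a positive limit.

Let $M$ be the upper right block of $h(C_K)$. Its law is invariant under $M\mapsto UMU^T$ for unitary $U$. Hence $\mathbb E|M_{ii}|^2=O(1/N)$, and typically $\sum_i|M_{ii}|=o(N)$.

Let $h_i$ be the $2\times2$ block of $h(C_K)$ belonging to mode $i$. Every one-mode covariance matrix $\gamma_i$ has determinant at least one, so
$$
\mathrm{Tr}\,h_i\gamma_i\ge2\sqrt{\det h_i}\ge\mathrm{Tr}\,h_i-2|M_{ii}| .
$$
Every fully separable covariance matrix $\gamma$ therefore satisfies $\mathrm{Tr}\,h(C_K)\gamma\ge(1-o(1))\,\mathrm{Tr}\,h(C_K)$. On the other hand, $\mathrm{Tr}\,h(C_K)C_K\le(1-\epsilon)\,\mathrm{Tr}\,h(C_K)$. This proves (ii) with a margin.

### B. Two groups of modes

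The PPT condition is $C_K+Z_A-Z_B\ge0$. Its limit is the situation of Lemma 3 with $(a_1,b_1)=(a,b)$ and $(a_2,b_2)=(b,a)$. If $R(a,b)<1$, the limit operator has negative spectrum, so PPT fails with a margin.

Suppose now that $R(a,b)>1$, and fix a maximising $\psi$. We construct certificates for all angles.

*Less balanced cuts.* For $\delta\in[\,|a-b|,f\,]$ put $a'=(f+\delta)/2$, $b'=(f-\delta)/2$, and
$$
q_1=\frac{\psi+b'}{\psi+1-a'},\qquad q_2=\frac{\psi+a'}{\psi+1-b'} .
$$
The product
$$
q_1q_2=\frac{(\psi+f/2)^2-\delta^2/4}{(\psi+1-f/2)^2-\delta^2/4}
$$
does not increase with $\delta$, so it stays below $\Gamma(\psi)$.

Put $\tilde\omega_i=q_i\sqrt{\Gamma/(q_1q_2)}$. Then $\tilde\omega_i>q_i\ge\psi/(1+\psi)$. The first identity in (4) therefore defines numbers $\tilde\eta_i\in(0,1)$, and their product is the value of $t$ belonging to $\psi$. So these $\eta_i,\omega_i$ are of the form found in Sec. III C, and they depend continuously on $\delta$.

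Regard $\eta,\omega,G$ as diagonal $2\times2$ matrices. The strict form of (5) gives
$$
f\omega-\delta\sigma_z<(\omega^2-1)G .\tag{8}
$$

*Aberration.* For a reflection $s$ with angle $\alpha$, direct inversion shows that
$$
(\omega+s)^{-1}=(\omega^2-1)^{-1/2}(\omega-s')(\omega^2-1)^{-1/2}.\tag{9}
$$
Here $s'$ is the reflection with angle $\alpha'$, where
$$
\cos\alpha'=\frac{\cos\alpha+\nu}{1+\nu\cos\alpha},\qquad\sin\alpha'=\frac{\sqrt{1-\nu^2}\,\sin\alpha}{1+\nu\cos\alpha},\qquad\nu=\frac{\omega_2-\omega_1}{\omega_1\omega_2-1}\in(-1,1).
$$
The map $s\mapsto s'$ is a homeomorphism of the circle, with inverse given by $\nu\mapsto-\nu$. It fixes $\pm\sigma_z$.

Using a triangle with sides $a,b,\delta$, choose reflections $s_A',s_B'$ continuously in $\delta$ so that $as_A'+bs_B'=\delta\sigma_z$. Let $s_A,s_B$ be their preimages. By (8) and (9),
$$
a(\omega+s_A)^{-1}+b(\omega+s_B)^{-1}<G .\tag{10}
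$$

At $\delta=f$ the two reflections coincide. At $\delta=|a-b|$ they are opposite: if $a\ne b$ they are $\pm\sigma_z$, and if $a=b$ then $\nu=0$. By the intermediate value theorem, every angle $\theta\in[0,\pi]$ occurs.

*The certificate.* Apply Lemma 2 with $d=2$ and
$$
Y=\mathrm{diag}(D,-D),\qquad D=p_A\otimes s_A+p_B\otimes s_B .
$$
Use $\eta,\omega,G$ in the upper block, and their conjugates by $\sigma_y$ in the lower block.

The first hypothesis splits into two copies of the scalar problem of Sec. III C, and holds with equality. The upper block of the second hypothesis is (10). The lower block is its conjugate, because $\sigma_ys\sigma_y=-s$ for every reflection.

Since (10) is strict, we may lower $Y$ by a small multiple of $p$. Hence the limit of $H_\theta$ is strictly positive for every $\theta$. The reflections in (3) can be chosen so that $H_\theta$ is $1$-Lipschitz in $\theta$. By compactness and strong convergence, there is $\epsilon>0$ such that typically $H_\theta\ge\epsilon$ for all $\theta$. Lemma 1 completes the proof of (iv).

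### C. All bipartitions at once

A vector on which some $H_\theta$ is negative must lie near the bottom of the spectrum of $C_K$, and must also have a special form on almost every mode. We show that these requirements are incompatible just above $f_0$. Since $f_0<1/2$, we may take $f_0<f\le1/2$.

Put $k=|K|$. Write a unit vector $\xi\in\mathbb C^{2k}\otimes\mathbb C^2$ as a pair of $k\times2$ matrices $\xi_\pm$, corresponding to $Z=\pm1$. Define
$$
M=\xi_+\xi_-^\dagger,\qquad\Lambda(\xi)=\sum_i|M_{ii}| .
$$
For vectors $g,g'$, the trace norm of $gg^\dagger-g'g'^\dagger$ is $\sqrt{(|g|^2+|g'|^2)^2-4|\langle g,g'\rangle|^2}$. Apply this to the rows of $\xi_\pm$ and sum, using concavity. For every bipartition and every angle,
$$
\langle\xi,H_\theta\xi\rangle\ge\langle\xi,C_K\xi\rangle-\sqrt{1-4\Lambda(\xi)^2}.\tag{11}
$$

*Low-lying vectors have $\Lambda$ bounded below.* Typically $\|C_K\|\le c$. Typically also $(WW^\dagger)_K\ge n/20$, since its smallest eigenvalue tends to $n(1-\sqrt f)^2$. The two diagonal blocks of $C_K$ are then at least $1+n/10$.

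The off-diagonal blocks are symmetric, so they pair only with $M_s=(M+M^T)/2$, which has rank at most four. Consequently there is $c_1=c_1(n)>0$ with
$$
\langle\xi,C_K\xi\rangle\le1+n/20\quad\Longrightarrow\quad\|M_s\|\ge c_1 .
$$

Rotate such a vector by $U\oplus\bar U$, with $U$ Haar distributed. Let $g$ be a standard complex Gaussian vector and $\varsigma_j$ the singular values of $M_s$. Takagi's factorisation gives
$$
\mathbb E_U\Lambda=\mathbb E\,|g^TM_sg|=\mathbb E\,\Big|\sum_j\varsigma_jg_j^2\Big|\ge\|M_s\|\ge c_1 .
$$
The first inequality is Jensen's, using $\mathbb Eg_j^2=0$.

The function $\Lambda$ is $2$-Lipschitz on the unit ball. By concentration on the unitary group [22], $\Lambda\ge3c_1/4$ except with probability $e^{-N/c}$. The unit sphere of a space of dimension $2\delta N$ has a $(c_1/8)$-net of size $e^{c\delta N}$, and the law of $C_K$ is invariant under the rotations.

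A union bound therefore gives $\delta=\delta(n)>0$ with the following property. If $\epsilon\le n/20$ and $C_K$ typically has at most $\delta N$ eigenvalues below $1+\epsilon$, then typically
$$
\Lambda\ge c_1/2\tag{12}
$$
on all unit vectors of the corresponding spectral subspace of $C_K\otimes1_2$.

*Choice of $f_1$.* At $f_0$ the limiting law is supported in $[1,\infty)$ and has no atom at $1$. So we can fix $\epsilon\le n/20$ such that, at $f_0$, typically at most $\delta N/2$ eigenvalues lie below $1+\epsilon$. By interlacing, (12) applies for all $f$ sufficiently close to $f_0$. By (7), for any given $\epsilon'>0$ we may also assume $C_K\ge1-\epsilon'$.

Suppose $\langle\xi,H_\theta\xi\rangle\le\epsilon'$ for some bipartition and angle. Then (11) gives $\langle\xi,C_K\xi\rangle\le1+\epsilon'$. The squared norm of $\xi$ outside the spectral subspace is thus at most $2\epsilon'/\epsilon$.

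For small $\epsilon'$, (12) implies $\Lambda(\xi)\ge c_1/4$. Then (11) gives $\epsilon'\ge1-\epsilon'-\sqrt{1-c_1^2/4}$, which is false for small $\epsilon'$.

Hence, at some $f_1>f_0$, typically $H_\theta\ge\epsilon'$ for all bipartitions and all angles. Lemma 1 proves (iii). ∎

### D. Random interferometers

For equal squeezing and a Haar interferometer, $W=\sinh r\;UU^T$. The law of $UU^T$ is invariant under orthogonal conjugation, and its eigenvalues equidistribute on the circle. By the orthogonal case of the Collins–Male theorem [19], it converges strongly to a Haar unitary free from $p_A,p_B$.

The law of $W$ is invariant under all interferometers, and $WW^\dagger=\sinh^2r=n$. Sections III and IV A–C therefore apply directly, with $x=n$. The Marchenko–Pastur equation is replaced by $\kappa=n(1-t)(1-\kappa)$, so (2) becomes $\psi+\kappa=n(1-\kappa)$.

## V. Proof of Theorem 2

We move between different values of the marginals by rescaling the rows and columns of $W$. Throughout, $N$ is large, $L\ge2$, and vectors are identified with diagonal matrices.

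### A. Normal form

Every pure covariance matrix can be written uniquely as
$$
C=g_zC'g_z,\qquad g_z=\exp\begin{pmatrix}0&z\\\bar z&0\end{pmatrix},\qquad z\in\mathbb C^N,
$$
where $C'$ has all $m_i=0$. Let $W'$ be its coordinate, and write its occupation numbers as $n+v_i$. Those of $C$ exceed them by $\Delta_i=(2n+2v_i+1)\sinh^2|z_i|\ge|z_i|^2$.

Single-mode squeezing preserves $dW$. It also preserves
$$
dn_i\,d^2m_i=(n+v_i+\tfrac12)\,dv_i\,d\Delta_i\,d\arg z_i .
$$
Under $\mathbb P_{\rm can}$, the $\Delta_i$ are therefore independent exponential variables of rate $\beta$, independent of $W'$. The law of $W'$ is $\mathbb P'=\int\sigma_v\,dv$, where
$$
d\sigma_v=\mathrm{const}\cdot\prod_i(2n+2v_i+1)\,e^{-\beta v_i}\,\delta(n_i-n-v_i)\,\delta^2(m_i)\,dW .
$$
Let $\varrho$ be the mass of $\sigma_0$, so that $\mathbb P=\sigma_0/\varrho$. We shall compare it with $\varrho_*=(\beta/\pi n)^{N/2}$.

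### B. A flow that changes the marginals

For $u\in\mathbb R^N$ put $Tu=uW+Wu$. With $X_{ij}=|W_{ij}|^2$, let
$$
Q=T^*T=2\,\mathrm{diag}(n_i)+2X,
$$
and let $\lambda$ be its smallest eigenvalue. Since $T$ is linear in $W$ with norm at most $2\|W\|$, the function $\sqrt\lambda$ is $2$-Lipschitz in operator norm.

The motion $\dot W=Tu$ changes $n_i$ at the rate $(Qu)_i$. Let $S_\zeta$ be the velocity of $W$ under the squeezing $g_{s\zeta}$ at $s=0$. It changes $m_i$ at the rate $(2n_i+1)\zeta_i$, and it does not change $n_i$ where $m_i=0$. In particular, the regular points of the constraints are those with $\lambda>0$.

For fixed $v$, define the vector field
$$
V=Tu+S_\zeta,\qquad u=Q^{-1}v,\qquad\zeta_i=-\frac{dm_i(Tu)}{2n_i+1}.
$$
It preserves every $m_i$. Where these vanish, it changes $n_i$ at the rate $v_i$.

**Lemma 4.** *If $\|W\|\le L$ and $\lambda>0$, then $\|V\|\le L^c|u|_\infty$ and $\|V\|_2\le L^c|v|/\sqrt\lambda$. Moreover,*
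$$
\operatorname{div}V=2(N+1)\sum_iu_i+\Xi,\qquad|\Xi|\le\frac{L^cN}{\lambda}\min\big(|v|,|u|_\infty\big).
$$

*Proof.* By the holomorphic functional calculus, the first two derivatives of $W\mapsto C$ and of its inverse are bounded by $L^c$. This holds in operator norm, and also when the value and one argument are measured in Hilbert–Schmidt norm. Thus $V$ is bounded by $L^c$ times $Tu$ in either norm. The first two claims follow from $\|Tu\|\le2L|u|_\infty$ and $\|Tu\|_2^2=v\cdot Q^{-1}v$.

With $u$ and $\zeta$ frozen, $Tu$ has divergence $2(N+1)\sum_iu_i$ and $S_\zeta$ has divergence zero. So $\Xi$ is a sum of $3N$ terms. They are the derivatives of $u_j$ along $Te_j$, and of each real component of $\zeta$ along its own squeezing field. Each of these directions has Hilbert–Schmidt norm at most $L^c$. Denote the derivative in one of them by $\partial$.

We have $\partial u=-Q^{-1}(\partial Q)u$ and $|\partial\zeta_i|\le L^c(\|Tu\|+\|\partial(Tu)\|)$. From $(Qu)_i=2\sum_j(u_i+u_j)|W_{ij}|^2$ we get $|(\partial Q)u|\le L^c|u|_\infty$. As $\lambda\le4L^2$, every term is at most $L^c|u|_\infty/\lambda$.

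For the other bound, note that $0\le\partial Q\le4Q$ along $Te_j$, so that $|\partial u|\le4|v|/\lambda$ there. Along a squeezing field, use
$$
\partial(Tu)=(1-TQ^{-1}T^*)(\partial T)u-TQ^{-1}(\partial T)^*Tu .
$$
The first bracket is a projection, and $TQ^{-1}$ has norm $\lambda^{-1/2}$. Hence $\|\partial(Tu)\|_2\le L^c|v|/\lambda$. ∎

At time $s$ along a trajectory that starts on the constraint set of (1), we have $n_i=n+sv_i$. Therefore
$$
\sum_iv_i=4\sum_in_iu_i=4n\sum_iu_i+4s\,u\cdot v .
$$
The main term of the divergence thus cancels the change of the factor $e^{-\beta\sum_iv_i}$. Wherever the time-one flow $\Phi$ exists, we obtain $\sigma_v(\Phi\mathcal E)=\int_{\mathcal E}e^J\,d\sigma_0$, with
$$
J=\int_0^1(\Xi-4\beta s\,u\cdot v)\,ds+\sum_i\log\Big(1+\frac{2v_i}{2n+1}\Big).\tag{13}
$$

### C. The regular region

Fix $L$. Let $W$ have all $m_i=0$, and occupation numbers $n+sv_i$ with $s=0$ or $s=1$. Call $(W,v)$ *good* if
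$$
\|W\|\le L,\qquad\lambda\ge1/L,\qquad|v|\le L,\qquad|v|_\infty\le\delta,\qquad|Xv|\le\delta .
$$
Then $|Qv-2nv|=O_L(\delta)$, so $|u-v/2n|=O_L(\delta)$.

As long as $\|W\|\le2L$ and $\lambda\ge1/2L$, Lemma 4 bounds $\|\dot W\|$, $\|\dot Q\|$ and $|\dot u|$ by $O_L(|u|_\infty)$. Also $|u|_\infty\le\delta/2n+|u-v/2n|$. By Gronwall's inequality, for small $\delta$ the trajectory exists on the whole interval $0\le s\le1$, keeps $|u-v/2n|=O_L(\delta)$, and moves $W$ by $O_L(\delta)$ in operator norm. Equation (13) becomes
$$
J=-\beta|v|^2/n+O_L(\delta N).\tag{14}
$$

*Flowing backwards.* Under $\mathbb P_{\rm can}$, the entries $X_{ij}$ with $i\le j$ are independent exponential variables. Their mean is $n/(N+1)$ off the diagonal and twice that on it. Standard moment bounds give
$$
\Big\|X-\frac nN\mathbf 1\mathbf 1^T\Big\|\to0,\qquad|v|_\infty\to0,\qquad|z|_\infty\to0
$$
in probability, as well as $\mathbb E|v|^2=O(1)$ and $\mathbb E(\sum_iv_i)^2=O(1)$.

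Hence $\|W-W'\|\to0$, and the first limit also holds at $W'$. In particular, $\lambda\ge n$ typically holds at $W'$, and $|Xv|\to0$ there. For a suitable fixed $L$ and every $\delta>0$, the pair $(W',v)$ is thus good with probability at least $1/2$ once $N$ is large.

By (14), the good points have $\sigma_v$-measure at most $\varrho\,e^{-\beta|v|^2/n+O_L(\delta N)}$. Integrating over $v$, and using that $\delta$ is arbitrary, gives
$$
\varrho\ge e^{-o(N)}\varrho_* .\tag{15}
$$

*Flowing forwards.* Put
$$
\ell(W)=1+\|W\|+\Big(\sum_{i,j}|W_{ij}|^4\Big)^{1/4}.
$$
For $L\ge2n$, let $\mathcal G_L$ be the part of the constraint set where $\ell\le L$ and $\lambda\ge1/L$.

Draw $v$ from the probability density $\varrho_*e^{-\beta|v|^2/n}$. For $W\in\mathcal G_L$ we have $\mathbb E|Xv|^2\le n^2L^4/N$, while $|v|\to n$ and $|v|_\infty\to0$ in probability. So $(W,v)$ is good with probability at least $1/2$.

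Apply (14) and integrate over $v$. Then pass from $W'$ back to $W$, which costs at most a factor two because $|z|_\infty\to0$. For every $\mathcal E\subset\mathcal G_L$ this gives
$$
\sigma_0(\mathcal E)\le4\varrho_*\,e^{O_L(\delta N)}\;\mathbb P_{\rm can}\big(\mathrm{dist}(W,\mathcal E)\le O_L(\delta)\big),\tag{16}
$$
with the distance taken in operator norm.

### D. The singular region

**Lemma 5.** *For sufficiently large fixed $L$, the complement of $\mathcal G_L$ has $\sigma_0$-measure at most $e^{-N}\varrho_*$.*

*Proof.* On the constraint set, $\lambda\le Q_{ii}\le4n$. Divide its regular part into cells
$$
\mathcal E=\{L/2<\ell\le L,\ \ \lambda_0<\lambda\le2\lambda_0\},
$$
where $L\ge2$ and $\lambda_0\le4n$ run over powers of two.

By Lemma 4, for $|v|\le\lambda_0L^{-c}$ the flow exists up to time one and has $J\ge-cN$. It maps $\mathcal E$ into
$$
\mathcal E'=\{L/4\le\ell\le2L,\ \ \lambda\le4\lambda_0,\ \ n/2\le n_i\le2n\text{ for all }i\}.
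$$
Integrating over this ball of vectors $v$ gives
$$
\sigma_0(\mathcal E)\le\varrho_*\,(L^c/\lambda_0)^N\,\mathbb P'(\mathcal E').\tag{17}
$$

We bound $\mathbb P'(\mathcal E')$ in two ways. Both use the following consequence of Sec. V A: conditionally on $W'$, for any $\epsilon_i\in(0,1]$,
$$
\mathbb P_{\rm can}\big(|z_i|^2\le\epsilon_i/N\text{ for all }i\ \big|\ W'\big)\ge\prod_i(\epsilon_i/c).\tag{18}
$$

*Large $L$.* Take $\epsilon_i=L^{-c}$, so that $\|W-W'\|_2\le1/8$ when $W'\in\mathcal E'$. The function $\ell$ is $2$-Lipschitz in this norm, so $\ell(W)\ge L/8$. Its canonical mean is bounded. Gaussian concentration gives
$$
\mathbb P'(\mathcal E')\le\big(L^ce^{-L^2/c}\big)^N.\tag{19}
$$

*Small $\lambda_0$.* We claim that
$$
\mathbb P'(\mathcal E')\le\big(L^c\lambda_0^{7/5}\big)^N.\tag{20}
$$
We may assume that $\lambda_0$ is below a small constant. On $\mathcal E'$ we have $\|Q\|\le8n$ and $Q_{ii}\ge n$.

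Take a $\sqrt{\lambda_0}$-net of the unit sphere of $\mathbb R^N$ with at most $(3/\sqrt{\lambda_0})^N$ points. For $W'\in\mathcal E'$, some net point $u$ satisfies $u\cdot Q(W')u\le c\lambda_0$. The two bounds on $Q$ then force $|u\pm e_i|\ge1/3$, so $1-u_i^2\ge1/18$ for every $i$. Fix such a $u$.

The matrix $iTu$ is the velocity of $W$ under phase rotations with generator $\mathbf u=\mathrm{diag}(u,-u)$. Thus $\|Tu\|_2$ and $\|[\mathbf u,C]\|_2$ agree up to a factor $L^c$. Expanding the commutator with $C=g_zC'g_z$ gives, for $|z|_\infty\le1$,
$$
u\cdot Q(W)u\le L^c\Big(u\cdot Q(W')u+\sum_iu_i^2|z_i|^2\Big).
$$
On the event in (18) with $\epsilon_i=(1+u_i^2/\lambda_0)^{-1}$, the right side is at most $\lambda_1=L^c\lambda_0$.

Now $u\cdot Qu=\sum_{i,j}(u_i+u_j)^2X_{ij}$, and the $X_{ij}$ with $i\le j$ are independent exponential variables. The exponential Markov inequality gives
$$
\mathbb P_{\rm can}(u\cdot Qu\le\lambda_1)\le e^\beta\prod_{i\le j}\Big(1+\frac{(u_i+u_j)^2}{\lambda_1}\Big)^{-1}.
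$$
The factors with $i=j$ cancel the cost $\prod_i\epsilon_i^{-1}$ from (18), up to $L^{cN}$. The product over $i<j$ is at most $(c\lambda_1)^{19N/10}$, as we see in two cases.

- Suppose two coordinates of $u$ have modulus at least $1/12$. All but $576$ coordinates have modulus at most $1/24$. So at least $2N-O(1)$ pairs have $|u_i+u_j|\ge1/24$.
- Otherwise, discard the largest coordinate. The remaining pairs have $(u_i+u_j)^2\le1/36$, and these squares sum to at least $(N-3)/18$. By concavity of the logarithm, their product is at most $(1+\frac1{36\lambda_1})^{-2(N-3)}$.

Summing over the net proves (20).

Finally, multiply the $1/7$ power of (19) by the $6/7$ power of (20), and insert the result in (17):
$$
\sigma_0(\mathcal E)\le\varrho_*\big(L^ce^{-L^2/c}\lambda_0^{1/5}\big)^N .
$$
The bracket is independent of $N$ and summable over all cells. Outside finitely many cells its sum is at most $1/e$, so the sum of its $N$th powers is at most $e^{-N}$. ∎

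### E. Conclusion

Fix $L$ as in Lemma 5. That lemma, (15) and (16) show that $0<\varrho<\infty$, so (1) is well defined. They also give $\mathbb P(W\notin\mathcal G_L)\le e^{-N+o(N)}$.

Let $\mathcal E$ consist of the points of $\mathcal G_L$ at distance more than $\epsilon$ from $\mathcal S_N$. For small $\delta$, (15) and (16) give
$$
\mathbb P(\mathcal E)\le e^{O_L(\delta N)+o(N)}\;\mathbb P_{\rm can}\big(\mathrm{dist}(W,\mathcal S_N)>\epsilon/2\big).
$$
The operator norm is bounded by the Hilbert–Schmidt norm. By Gaussian concentration, the last probability is therefore at most $e^{-\epsilon^2N/c}$. Choosing $\delta$ small enough proves Theorem 2. ∎
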